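# Tight Bounds on the Power of Dominated Players in Team Competitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two teams play $T$ rounds. In every round each team fields a player it has not used before, and the two choices are simultaneous. Jin, Tang and Chen showed that a team can profit from recruiting dominated players, who lose every match. They conjectured that the profit is at most $1$ when utility is the expected number of wins, and at most $2/3$ when utility is $\pm1$ according to the majority of rounds.

We first determine the largest gain in expected wins up to absolute constant factors. Among competitions with $T\ge2$ rounds and at most $N$ players per team before recruiting, it is $\Theta(\min\{T,\sqrt{T\ln(N/T)}\})$.

We then show that, when the size of the opposing team is unrestricted, the gain under the majority rule can be $2-e^{-\Omega(T)}$, against a trivial maximum of $2$. Both parts of the conjecture are therefore false.

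## 1. Introduction

We study the team competitions of Jin, Tang and Chen [JTC]. Two teams meet in a fixed number $T$ of rounds. In each round they simultaneously name one unused player each, and a known matrix of winning probabilities decides the match. A team cares either about how many matches it wins or about winning most of them.

A *dominated* player loses to every opponent. It was discovered in [JTC] that such a player can still be useful, because it lets its team wait while the opponent spends its best players. How useful it can be was left open. We address two questions:

1. How many additional wins can dominated players bring, given the number of rounds and the sizes of the teams?
2. How far can they change the probability of winning a majority of the rounds?

Conjecture 1 of [JTC] predicts that the effect is small in both cases. We show that it can be large.

### 1.1 Our contributions

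For $N\ge T$, put
$$\Lambda(T,N)=\min\Big\{T,\ \sqrt{T\ln(N/T)}\Big\}.$$

We first consider expected wins, with at most $N$ players per team before recruiting. We show that a team loses only $O(\Lambda)$ by committing to $T$ suitable players and fielding them in a random order (Theorem 1).

Our main result is that the largest gain from dominated players is $\Theta(\Lambda(T,N))$ for all $N\ge T\ge2$ (Theorem 2). The upper bound covers any recruits that are weaker than all the original members of their team. Its case $N=T$ says that the gain is zero, which is Theorem 3 of [JTC]. For $N>T$, that paper showed that the gain can be positive, with examples in which it is at most one win. Theorem 2 gives its order for every $N$.

Next, we show that $\omega(\log T)$ dominated players can turn an almost certain defeat into an almost certain victory under the majority rule (Theorem 3).

Finally, we consider competitions in which the opponent can abandon $k$ players at no cost. There, $k$ dominated players bring at most $k$ expected wins, and for $k=o(T)$ they can bring $(1-o(1))k$ (Theorem 4). In the examples for Theorems 3 and 4, the opposing team may be exponentially large.

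### 1.2 Motivations

As observed in [JTC], fielding a dominated player amounts to throwing a match without using up a real player. The gain from dominated players therefore measures how much a team can earn by throwing matches. An organizer who scores by the number of wins can limit this incentive by capping the team sizes, and Theorem 2 says how well each cap works. For example, allowing $r\le T$ substitutes per team leaves a worst-case incentive of order $\sqrt r$, however long the competition is.

### 1.3 Related works

The closest work is [JTC], from which we take the model and the questions. Our examples also build on a mechanism in its Examples 2 and 4, where the opponent spends invincible players first and then exploits what is left of the team. We know of no later progress on its conjecture.

When each team has exactly $T$ players, uniformly random play is an equilibrium. See Hamilton and Romano [HR] for line-ups fixed in advance, and [JTC] and Konishi, Pan and Simeonov [KPS] for sequential choices. Aziz, Gan, Lisowski and Pourmiri [AGLP] study the best line-up against a known opposing order. Our results concern adaptive teams that have more players than rounds.

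A separate literature studies games in which one side must exhaust a given supply of actions and the other side is unrestricted. Spiro [Sp] treats card guessing against an adversarial dealer. Spiro, Surya and Zeng [SSZ] show that the unrestricted side has an advantage of order $\sqrt T$ in Rock, Paper, Scissors; see also Janson [J]. An advantage of this kind drives our lower bound. What we add is a competition in which players who always lose can remove a constant fraction of it, together with a matching upper bound for all matrices.

The tools we borrow are Cover's prediction strategy [C], Srinivasan's dependent rounding [Sr], and the sampling approach to simple strategies of Lipton and Young [LY].

## 2. The model

In a competition $G$, Team 1 has a set $A$ of $m\ge T$ players and Team 2 has a set $B$ of $n\ge T$ players. Player $a\in A$ beats player $y\in B$ with probability $P(a,y)$ and loses otherwise. All past choices and results are public.

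If Team 1 wins $w$ rounds, its utility is either $U_E(w)=w-T/2$ or $U_M(w)=\operatorname{sign}(w-T/2)$. Team 2 receives the negative. Both games are finite and zero-sum, so they have values. We write $W(G)$ for the value under $U_E$ plus $T/2$, which is the expected number of wins of Team 1 under optimal play. We write $V_M(G)$ for the value under $U_M$.

**Definition 1.** A *recruit* is a player $a'$ added to Team 1. It is *weak* if $P(a',y)\le P(a,y)$ for all $a\in A$ and $y\in B$. It is *dominated* if $P(a',y)=0$ for all $y\in B$. We write $G^{+k}$ for $G$ with $k$ dominated recruits.

Dominated recruits are weak. We call the members of $A$ *original* players, and $m$ never counts recruits.

### 2.1 Example: a card game with jokers

Alice holds $T/2$ red cards and $T/2$ black cards. Bob holds $t$ cards of each colour and $T-t$ jokers. Bob wins a round if he plays a joker or matches Alice's colour.

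Bob can spend his jokers first. Alice must then play out $t$ known cards, and Bob can match about $t/2+\Omega(\sqrt t)$ of them. If Alice also holds blank cards that always lose, she can play one occasionally and keep both colours in hand until the end. When $t/T$ is small, most of her blanks meet jokers and cost her nothing. Subsection 4.1 makes this precise and extends it to many colours.

## 3. Uniformly random strategies on a squad

**Definition 2.** A *squad* is a set of $T$ players from $A$, or from $B$. A team *plays a squad uniformly* if in each round it fields a uniformly random unused member of that squad. A *fractional squad* is a vector in $[0,1]^A$, or in $[0,1]^B$, whose coordinates sum to $T$. Set
$$v=\max_\alpha\min_\beta\frac1T\sum_{a,y}\alpha_aP(a,y)\beta_y,$$
where $\alpha$ and $\beta$ range over the fractional squads of Teams 1 and 2.

By the minimax theorem, the maximum and the minimum may be exchanged.

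**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold in every competition.*

1. *By playing a suitable squad uniformly, Team 2 holds Team 1 to at most $v+C_0\sqrt{T\ln(m/T)}$ expected wins, even if Team 1 adds any number of weak recruits.*
2. *By playing a suitable squad uniformly, Team 1 obtains at least $v-C_0\sqrt{T\ln(n/T)}$ expected wins.*

The proof uses three lemmas. Throughout this section, $r=m-T$, and $\operatorname{top}_j$ denotes the sum of the $j$ largest entries of a vector. For $s\ge1$ let
$$\delta(s)=2\min\Big\{\sqrt{s\ln(1+r/s)},\ \ r\sqrt{\ln(1+s/r)/s}\Big\},$$
with $\delta(s)=0$ if $r=0$.

**Lemma 1.** *Let $Z_1,\dots,Z_{s+r}$ be random variables, not necessarily independent, with $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2/s}$ for all real $\lambda$. Then $\mathbb E\operatorname{top}_s(Z)\le\delta(s)$.*

*Proof.* For $1\le j\le s+r$ and $\lambda>0$, Jensen's inequality gives
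$$\exp\Big(\frac\lambda j\,\mathbb E\operatorname{top}_j(Z)\Big)\le\frac1j\sum_i\mathbb Ee^{\lambda Z_i}\le\frac{s+r}{j}\,e^{\lambda^2/s}.$$
Taking logarithms and optimizing over $\lambda$ yields
$$\mathbb E\operatorname{top}_j(Z)\le2j\sqrt{\ln((s+r)/j)/s}.$$
The case $j=s$ is the first bound, and it also settles $r=0$.

For the second bound, note that the hypothesis forces $\mathbb EZ_i=0$ and that $\operatorname{top}_s(Z)=\sum_iZ_i+\operatorname{top}_r(-Z)$. Now apply the last display to $-Z$ with $j=r$. ∎

For a squad $Y\subseteq B$, let $f(Y)$ be the sum of the $T$ largest of the numbers $\frac1T\sum_{y\in Y}P(a,y)$, where $a\in A$.

**Lemma 2.** *Some squad $Y\subseteq B$ satisfies $f(Y)\le v+\delta(T)$.*

*Proof.* Let $\beta$ be an optimal fractional squad of Team 2, so that $\operatorname{top}_T(P\beta/T)=v$. We round it as in [Sr].

If the current vector is not integral, it has at least two fractional coordinates, because its sum is an integer. Move mass between two of them until one reaches $0$ or $1$, choosing the direction at random so that the expected change is zero. The process ends at the indicator vector $\xi$ of a random squad $Y$.

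Fix $a\in A$ and $u\in[-1,1]$. The numbers $c_y=e^{uP(a,y)}-1$ exceed $-1$, and no two have opposite signs. Hence $x\mapsto\prod_y(1+c_yx_y)$ is concave along each rounding step, and its expectation never increases. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb Ee^{u(P\xi)_a}=\mathbb E\prod_y(1+c_y\xi_y)\le\prod_y(1+c_y\beta_y)\le e^{u(P\beta)_a+Tu^2}.$$
So $Z_a=(P\xi-P\beta)_a/T$ satisfies $\mathbb Ee^{\lambda Z_a}\le e^{\lambda^2/T}$ for $|\lambda|\le T$. The same holds for $|\lambda|>T$, since $|Z_a|\le1$. By Lemma 1,
$$\mathbb Ef(Y)\le v+\mathbb E\operatorname{top}_T(Z)\le v+\delta(T).\qquad∎$$

Let $\mathcal S$ consist of $T$ and all the powers $1,2,4,\dots$ that are smaller than $T$.

**Lemma 3.** *If Team 2 plays a squad $Y$ uniformly, then Team 1, with any weak recruits, obtains at most $f(Y)+\sum_{s\in\mathcal S}\delta(s)$ expected wins.*

*Proof.* Fix a pure strategy of Team 1. Let $a_j$ and $y_j$ be the players fielded in round $j$. Given the history before round $j$, both $y_j$ and $y_T$ are uniform on the unused part of $Y$. The expected number of wins is therefore
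$$\mathbb E\sum_jP(a_j,y_j)=\mathbb E\sum_jP(a_j,y_T).\tag{1}$$

Define sets $A=R_T\supset R_{T-1}\supset\dots\supset R_0$ as follows. Suppose that Team 1 fields $a$ when $s$ rounds remain, counting the current one. If $a\in R_s$, delete $a$ to obtain $R_{s-1}$. Otherwise delete the first member of $R_s$ in some fixed order. Then $|R_s|=s+r$, and $R_s$ is determined by the history $H_s$ of the first $T-s$ rounds.

The squad $A\setminus R_0$ contains every original player that was fielded. Its other members are as numerous as the fielded recruits. Since the recruits are weak,
$$\sum_jP(a_j,y_T)\le\sum_{a\in A\setminus R_0}P(a,y_T).\tag{2}$$

Let $M_s(a)$ be the average of $P(a,y)$ over the last $s$ players $y$ fielded by Team 2. It is determined by $H_s$. Put
$$\Phi_s=\max\Big\{\sum_{a\in X}M_s(a):\ X\text{ is a squad with }A\setminus R_s\subseteq X\subseteq A\Big\}.$$
Then $\Phi_T=f(Y)$, and the right side of (2) is at most $\Phi_1$.

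Let $s>s'$ be consecutive members of $\mathcal S$, so that $s'\ge s/2$. Set $Z_a=M_{s'}(a)-M_s(a)$. Every squad allowed in $\Phi_{s'}$ is allowed in $\Phi_s$, so
$$\Phi_{s'}\le\Phi_s+\sum_{a\in A\setminus R_s}Z_a+\operatorname{top}_s\big((Z_a)_{a\in R_s}\big).$$

Given $H_s$, the variable $Z_a$ is the centred mean of $s'$ draws without replacement from a population in $[0,1]$. Such a variable satisfies $\mathbb Ee^{\lambda Z_a}\le e^{\lambda^2/(8s')}$ for all real $\lambda$, by Hoeffding's lemma and [H, Theorem 4]. This is at most $e^{\lambda^2/s}$. Applying Lemma 1 conditionally on $H_s$ gives $\mathbb E\Phi_{s'}\le\mathbb E\Phi_s+\delta(s)$. Sum these inequalities and use (1) and (2). ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, part 1 follows once we show that
$$\sum_{s\in\mathcal S}\delta(s)=O\Big(\sqrt{T\ln(1+r/T)}\Big).$$
This is trivial for $r=0$. In the other cases we use the fact that every interval $(x,2x]$ contains at most two members of $\mathcal S$.

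*Case 1: $1\le r\le T$.* From $\ln(1+x)\le\sqrt x$ we get
$$\delta(s)\le2\sqrt r\,\min\{(s/r)^{1/4},(r/s)^{1/4}\}.$$
The sum is thus $O(\sqrt r)$. Moreover, $r\ln2\le T\ln(1+r/T)$ by concavity of the logarithm.

*Case 2: $r>T$.* For $s\le T$,
$$\ln(1+r/s)\le\ln(1+r/T)+\ln(T/s)\le\big(1+\log_2(T/s)\big)\ln(1+r/T).$$
The bound follows because $\sum_{s\in\mathcal S}\sqrt{(s/T)(1+\log_2(T/s))}=O(1)$.

Part 2 is part 1 with the teams exchanged, which replaces $v$ by $T-v$ and $m$ by $n$. ∎

## 4. The power of dominated players

Subsection 4.1 treats expected wins, Subsection 4.2 treats the majority rule, and Subsection 4.3 treats the contribution of each recruit. All our lower bounds come from one family of competitions.

**Example 1.** Let $1\le L<D\le T$ and $1\le t\le T$. Team 1 has $T$ players, divided into $D$ *types* with at least $b=\lfloor T/D\rfloor$ players each. Team 2 consists of:

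- $K=T-t$ *champions*, who beat everyone;
- for every set of $L$ types, $t$ copies of a *specialist*, who beats the players of these types and loses to all other original players.

All winning probabilities are $0$ or $1$. The card game of Subsection 2.1 is the case $D=2$, $L=1$.

### 4.1 The largest gain in expected wins

**Question 1.** If each team has at most $N$ players, how many expected wins can weak recruits add?

**Theorem 2 (main theorem).** *There are absolute constants $c,C>0$ such that the following hold for all integers $N\ge T\ge2$.*

1. *In every competition with $m,n\le N$, any number of weak recruits increases $W$ by at most $C\Lambda(T,N)$.*
2. *Some competition $G$ with $m=T$, $n\le N$ and winning probabilities in $\{0,1\}$ satisfies $W(G^{+T})-W(G)\ge c\Lambda(T,N)$.*

Two remarks come before the proof.

1. The largest gain is $\Theta(\sqrt r)$ for $N=T+r\le2T$, it is $\Theta(\sqrt{T\log T})$ for $N=T^2$, and it is $\Theta(T)$ for $N\ge2^T$. So the conjectured bound of $1$ already fails when Team 2 has a sufficiently large constant number of substitutes.
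2. In part 2 we have $m=T$, so Theorem 1 gives $W(G^{+T})\le v$ and hence $W(G)\le v-c\Lambda(T,N)$. The error terms of Theorem 1 thus have the right order until they reach the trivial bound $T$.

The lower bound rests on two claims about the competition $G$ of Example 1, with $D$ even and $L=D/2$.

**C1.** If $D\le t$, then $W(G)\le t/2-\sqrt{tD}/10$.

**C2.** For every $\pi\in(0,1)$,
$$W(G^{+T})\ge\frac t2\Big(1-\pi-\frac DT\Big)-\frac{D}{e\pi}\,e^{-b\pi^2/2}.$$

*Proof of C1.* Team 2 fields its champions first. Team 1 is then left with $t$ players and must field all of them. Number the types so that their remaining counts satisfy $c_1\ge\dots\ge c_D$. Every specialist is available in each of the last $t$ rounds, since there are $t$ copies of it.

If $c_{D/2}\le t/(2D)$, Team 2 always fields the specialist for types $1,\dots,D/2$. Team 1 then wins at most $t/4\le t/2-\sqrt{tD}/4$ rounds.

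Otherwise, pair type $i$ with type $i+D/2$ for each $i\le D/2$. Each pair has more than $t/(2D)$ remaining players. In every round, Team 2 picks one type from each pair and fields the specialist for the picked types. It picks by Cover's rule [C], as follows.

Let $S_s$ be a sum of $s$ independent uniform signs, and let $\Psi(x,s)=\frac12\mathbb E|x+S_s|$. The *state* of a pair is $(x,s)$, where $s$ is the sum of its two remaining counts and $x$ is the first count minus the second. If $s=0$, the pick is arbitrary. If $s\ge1$, Team 2 picks the first type with probability $\frac12+\gamma$, where
$$\gamma=\tfrac12\big(\Psi(x+1,s-1)-\Psi(x-1,s-1)\big)\in[-\tfrac12,\tfrac12].$$

Suppose Team 1 fields a player from this pair, moving its state to $(x',s-1)$. Since $\Psi(x,s)$ is the average of the two numbers $\Psi(x\pm1,s-1)$, Team 2 wins the round with probability
$$\tfrac12+\Psi(x,s)-\Psi(x',s-1),$$
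whichever of the two types was fielded. The states of the other pairs do not change.

Every pair ends in state $(0,0)$, where $\Psi=0$. By telescoping, the expected number of wins of Team 2 in the last $t$ rounds is $t/2$ plus the sum of the initial values of $\Psi$.

Symmetry and the triangle inequality give $\mathbb E|x+S_s|\ge\mathbb E|S_s|$. Since $\mathbb ES_s^2=s$ and $\mathbb ES_s^4\le3s^2$, Hölder's inequality gives $\mathbb E|S_s|\ge\sqrt{s/3}$. The initial values of $\Psi$ therefore sum to at least
$$\frac D2\cdot\frac12\sqrt{\frac t{6D}}\ \ge\ \frac{\sqrt{tD}}{10}.\qquad∎$$

*Proof of C2.* In each round, independently of everything else, Team 1 draws at most one type, each type having probability $(1-\pi)b/T$. It fields an unused player of the drawn type. If no type is drawn, or the drawn type is exhausted, it fields a recruit.

Call a round *good* if Team 2 fields a specialist and Team 1 draws a type that beats this specialist. Given the past and the choice of a specialist, the round is good with probability
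$$\frac D2\cdot\frac{(1-\pi)b}T\ge\frac12\Big(1-\pi-\frac DT\Big).$$
Team 2 must field specialists in at least $t$ rounds. So the expected number of good rounds is at least $\frac t2(1-\pi-D/T)$.

Team 1 wins every good round in which the drawn type is not exhausted. If type $i$ is drawn $Q_i$ times, there are at most $\sum_i(Q_i-b)^+$ exceptions. Each $Q_i$ is binomial with mean $(1-\pi)b$. Put $\lambda=-\ln(1-\pi)\ge\pi+\pi^2/2$. From $z^+\le e^{\lambda z}/(e\lambda)$ we get
$$\mathbb E(Q_i-b)^+\le\frac{\exp\big((1-\pi)b(e^\lambda-1)-\lambda b\big)}{e\lambda}=\frac{e^{b(\pi-\lambda)}}{e\lambda}\le\frac{e^{-b\pi^2/2}}{e\pi}.$$
Summing over the $D$ types proves the claim. ∎

*Proof of Theorem 2.* By Theorem 1, the gain is at most $C_0\sqrt{T\ln(m/T)}+C_0\sqrt{T\ln(n/T)}$. It is also at most $T$. This proves part 1.

For part 2, let $r=N-T$. There is nothing to prove if $r=0$, so assume $r\ge1$.

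*Case 1: $r\ge2$ and $T\ge2\cdot10^4$.* Let $t=\min\{r,\lfloor T/10^4\rfloor\}\ge2$. Let $D$ be the largest even integer not exceeding
$$\min\big\{t,\ \max\{2,\log_2(N/T)\}\big\},$$
and let $L=D/2$. If $D=2$, Team 2 has $T+t\le N$ players. Otherwise it has at most $2^DT\le N$ players.

Apply C2 with $\pi=\frac1{20}\sqrt{D/t}$. Since $b\ge T/(2D)$, we have $b\pi^2/2\ge T/(1600t)\ge6$. Also $\sqrt{tD}\le t\le T/10^4$. Hence
$$W(G^{+T})\ge\frac t2-\sqrt{tD}\,\Big(\frac1{40}+\frac1{20000}+20e^{-7}\Big)\ge\frac t2-\frac{\sqrt{tD}}{20}.$$
With C1, this shows that the gain is at least $\sqrt{tD}/20$.

If $t=r$, then $tD\ge r\ge T\ln(N/T)\ge\Lambda^2$. Otherwise $t\ge T/20000$ and $D\ge\frac12\min\{t,\ln(N/T)\}$, so again $tD=\Omega(\Lambda^2)$.

*Case 2: $r=1$ or $T<2\cdot10^4$.* Here $\Lambda\le2\cdot10^4$, so a constant gain suffices. Take $D=2$ and $L=t=1$, which gives $n=T+1\le N$. Team 2 can field its champions first and then the specialist that beats the last player of Team 1. Thus $W(G)=0$.

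If $T\ge2\cdot10^4$, then C2 with $\pi=1/2$ gives $W(G^{+T})\ge1/5$.

For smaller $T$, Team 1 picks a uniformly random round. It fields recruits in a fixed order before that round, and a player of a uniformly random type in that round. Every pure strategy of Team 2 fields a specialist in some round $j$ of the play in which it meets only recruits, in that order. With probability $1/(2T)$, Team 1 picks round $j$ and the type that beats this specialist. So $W(G^{+T})\ge1/(2T)\ge1/40000$. ∎

### 4.2 Dominated players can reverse the majority

**Question 2.** Under $U_M$ the value lies in $[-1,1]$. How much of this interval can dominated players cross?

**Theorem 3.** *Let $3\le k\le T/1600$ and $\eta=\exp\big(-k/(4096\ln(T/k))\big)$. There is a competition $G$ with $m=T$ and winning probabilities in $\{0,1\}$ such that*
$$V_M(G)\le-1+2\eta\qquad\text{and}\qquad V_M(G^{+k})\ge1-4\eta.$$

In this range of $k$, the gain tends to $2$ whenever $k/\log T\to\infty$. For $k=\lfloor T/1600\rfloor$ it is $2-e^{-\Omega(T)}$. So no constant below $2$ can replace the conjectured $2/3$.

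We use Example 1 with $D=T$, so that each player is its own type. Assume that
$$k\ge1,\qquad32k\le L\le T/50,\qquad2T/5\le K\le T/2.\tag{3}$$
Define
$$\psi(s)=\min\{1,L/s\},\qquad\mu(K)=K+\sum_{s=1}^{T-K}\psi(s),\qquad\sigma=2L\ln(T/L).$$
Since $L\le T/50$,
$$\sum_{s=1}^T\psi(s)\le L\big(1+\ln(T/L)\big)\le\min\{T/10,\ \sigma-L\}.\tag{4}$$

The theorem follows from two claims.

**C3.** In $G$, Team 2 has a strategy under which its number of wins is $K$ plus a sum of independent Bernoulli variables with means $\psi(1),\dots,\psi(t)$, whatever Team 1 does.

**C4.** In $G^{+k}$, Team 1 has a strategy with the following properties against every strategy of Team 2. Let $p_j$ be the probability that Team 2 wins round $j$, given the history and the choice of Team 2 in that round.

- (a) The sum of $p_j$ over the rounds in which a specialist is fielded is always at most $\sigma$.
- (b) With probability at least $1-e^{-L/128}$, we have $\sum_{j=1}^Tp_j\le\mu(K)-k(1-2L/T)$.

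*Proof of C3.* Team 2 fields its champions first. Afterwards, suppose Team 1 has $s$ players left. If $s\ge L$, Team 2 fields the specialist for a uniformly random set of $L$ of them. If $s<L$, it fields a specialist that beats them all. Given the past and the choice of Team 1, it wins with probability exactly $\psi(s)$. ∎

*Proof of C4.* Let $h=\lfloor T/5\rfloor$ and $\pi=L/(3T)$. In each of the first $h$ rounds, Team 1 tosses a fresh coin that shows heads with probability $\pi$. On heads it fields a recruit, if one is left. In every other situation it fields a uniformly random unused original player.

Let $s_j\ge T-j+1$ be the number of unused original players before round $j$. If Team 2 fields a specialist in round $j$, then
$$p_j\le\rho_j:=\pi\cdot\mathbf 1[j\le h]+\psi(s_j).$$
Since $h\pi\le L$, part (a) follows from (4).

By (3), $T\ge1600$, so the expected number of heads is $h\pi\ge L/16\ge2k$. By the Chernoff bound, all $k$ recruits are used in the first $h$ rounds with probability at least $1-e^{-h\pi/8}\ge1-e^{-L/128}$. Assume that this happens, so that $s_j=T-j+1+k$ for $j>h$. Put $\theta=L/(t+k)$ and consider three ranges of rounds.

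- For $j\le h$ we have $s_j\ge4T/5$, so $\rho_j\le19L/(12T)\le\theta$. The last step uses $t+k\le3T/5+T/1600\le12T/19$.
- For $h<j\le K$ we have $s_j>t+k$, so $\rho_j\le\theta$.
- For $j>K$, the number $s_j$ runs from $t+k$ down to $k+1$, and $\rho_j=\psi(s_j)\ge\theta$.

Let $z_j$ be $1$ if Team 2 fields a champion in round $j$, and $0$ otherwise. In both cases $p_j\le(1-\theta)z_j+\max\{\theta,\rho_j\}$. Since $\sum_jz_j\le K$,
$$\sum_jp_j\le(1-\theta)K+\theta K+\sum_{s=k+1}^{t+k}\psi(s)=\mu(K)-k+\sum_{s=t+1}^{t+k}\psi(s).$$
The equality uses $\psi(s)=1$ for $s\le k$. The last sum is at most $kL/t\le2kL/T$, which proves (b). ∎

*Proof of Theorem 3.* Let $L=32k$, and let $K$ be the least nonnegative integer with $\mu(K)\ge T/2+k/4$. Since $\mu(\lfloor T/2\rfloor)\ge\lfloor T/2\rfloor+L$, we have $K\le T/2$. By (4), $K\ge2T/5$. So (3) holds.

The increments of $\mu$ lie in $[0,1]$, so $\mu(K)\le T/2+k/4+1$. As $k\ge3$ and $2L/T\le1/25$, it follows that
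$$\mu(K)-k(1-2L/T)\le T/2-k/4.\tag{5}$$

Consider the strategy of C4, and let $I_j$ indicate that Team 2 wins round $j$. A Bernoulli variable $I$ with mean $p$ satisfies $\mathbb Ee^{\lambda(I-p)}\le e^{\lambda^2p}$ for $|\lambda|\le1$. In a round with a champion, $I_j-p_j=0$. Therefore
$$\exp\Big(\lambda\sum_{j\le i}(I_j-p_j)-\lambda^2\sum_{j\le i}(1-z_j)p_j\Big)$$
is a supermartingale in $i$. By C4(a) and Markov's inequality with $\lambda=k/(8\sigma)$,
$$\Pr\Big[\sum_j(I_j-p_j)\ge k/4\Big]\le e^{-k^2/(64\sigma)}\le\eta.$$
Combine this with C4(b), (5) and $e^{-L/128}\le\eta$. Team 2 wins fewer than $T/2$ rounds with probability at least $1-2\eta$, so $V_M(G^{+k})\ge1-4\eta$.

In C3, the Bernoulli means sum to at most $\sigma$ by (4). The same estimate with $\lambda=-k/(8\sigma)$ shows that, with probability at least $1-\eta$, Team 2 wins more than $\mu(K)-k/4\ge T/2$ rounds. So $V_M(G)\le-1+2\eta$. ∎

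### 4.3 The worth of each dominated player

**Question 3.** How many expected wins can $k$ dominated players bring?

We say that Team 2 has $k$ *spare* players in $G$ if some $k$ of its players can be deleted, leaving at least $T$, without changing $W(G)$. This holds, for example, if Team 2 has $T+k$ identical players.

**Theorem 4.**

1. *If Team 2 has $k$ spare players in $G$, then $W(G^{+k})-W(G)\le k$.*
2. *For $1\le k\le T/10^4$, there is a competition $G$ in which Team 2 has $T$ spare players and $W(G^{+k})-W(G)\ge k\big(1-O(\sqrt{k/T})\big)$.*

Theorem 4 of [JTC] shows that $T-1$ recruits may be needed to attain the exact optimum. Taking $k$ to be a small constant fraction of $T$ above shows that $\Omega(T)$ recruits may be needed even to obtain a fixed fraction of the optimal gain.

*Proof of part 1.* Let $G'$ be $G$ without the spare players. For a position of $G'$, given by the sets of unused players, let $w\ge0$ be the value of the future wins of Team 1. Backward induction gives a strategy $\tau$ of Team 2 that is optimal at every position.

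In $G^{+k}$, Team 2 keeps an imaginary position of $G'$. In each round it draws a fresh player $y$ from $\tau$ at that position. It fields $y$ if $y$ is really unused, and a spare player otherwise. If Team 1 fields an original player $a$, the imaginary position advances by the match $(a,y)$. If Team 1 fields a recruit, the imaginary position stays the same.

Call a player of Team 2 *lost* if it is used in reality but unused in the imaginary position. Consider the number of lost players plus the number of spare players fielded. It grows by one in each round with a recruit and is unchanged in every other round, so it never exceeds $k$. Hence a spare player is available whenever a lost player is drawn, and the strategy is well defined.

By the optimality of $\tau$, the sum of $P(a,y)$ over the imaginary matches so far, plus $w$ at the current imaginary position, is a supermartingale. So the expected sum over all imaginary matches is at most $W(G')=W(G)$. Recruits win nothing. Every other real match coincides with its imaginary match, except in the at most $k$ rounds with a spare player. Therefore $W(G^{+k})\le W(G)+k$. ∎

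*Proof of part 2.* Use Example 1 with $D=T$, $K=\lfloor T/2\rfloor$ and $L=\lceil\sqrt{kT}\rceil$, so that (3) holds. Give Team 2 $2T$ copies of each specialist. It then has $T$ spare players, and the proofs of C3 and C4 are unaffected.

By C3, Team 2 secures $\mu(K)$ expected wins in $G$. By C4(b), Team 1 holds it to at most $\mu(K)-k(1-2L/T)+Te^{-L/128}$ expected wins in $G^{+k}$. Since $L\ge\sqrt T$, the gain is at least
$$k(1-2L/T)-Te^{-\sqrt T/128}=k\big(1-O(\sqrt{k/T})\big).\qquad∎$$

## 5. Conclusions

With $T\ge2$ rounds and at most $N$ players per team, the largest number of expected wins that dominated players can add is $\Theta(\min\{T,\sqrt{T\ln(N/T)}\})$. Under the majority rule, with no limit on the size of the opposing team, they can move the value from nearly $-1$ to nearly $1$. We have not optimized the constants, and our bounds exceed the conjectured ones only for large $T$.

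Three questions remain open:

1. What is the limiting constant in Theorem 2 when $N$ is unrestricted?
2. Does part 1 of Theorem 4 hold without spare players?
3. How does the largest gain under $U_M$ depend on $N$?

## References

[AGLP] H. Aziz, J. Gan, G. Lisowski and A. Pourmiri. The team order problem: maximizing the probability of matching being large enough. arXiv:2605.21234.

[C] T. M. Cover. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1965.

[H] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

[HR] J. Hamilton and R. E. Romano. Equilibrium assignment of players in team matches: game theory for tennis coaches. *Economic Inquiry* 36, 1998.

[J] S. Janson. On semi-restricted Rock, Paper, Scissors. arXiv:2402.14676.

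[JTC] K. Jin, P. Tang and S. Chen. On the power of dominated players in team competitions. *AAMAS*, 2016. arXiv:1602.02063.

[KPS] H. Konishi, C.-Y. Pan and D. Simeonov. Equilibrium player choices in team contests with multiple pairwise battles. *Games and Economic Behavior* 132:274–287, 2022.

[LY] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[Sp] S. Spiro. Online card games. arXiv:2106.11866.

[Sr] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[SSZ] S. Spiro, E. Surya and J. Zeng. Semi-restricted Rock, Paper, Scissors. arXiv:2207.11272.
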